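# WEDGE: Identifying Bilinear Causal Representations from a Constant Number of Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear causal world models for offline reinforcement learning factor the dynamics as $\phi(s,a)^\top M\mu(s')$, learn both feature maps, and read a causal graph off a sparse core $M$. In a single environment this graph is not identifiable, because a change of features makes any core diagonal. We show that a few values of a confounder remove the ambiguity, provided it reweights the edges and leaves the graph fixed. For every graph of maximum degree $D$ without nested neighborhoods, the sparsest joint fit to $2D+1$ generic environments recovers the graph and all features, and $2D$ environments can fail. A bound depending only on $D$ also holds with nesting. For a large class of graphs, including random graphs on $d$ factors with degree up to order $d/\log d$, three environments suffice and two do not. The existing variability condition for mechanism sparsity requires one environment per edge in this model. We also give WEDGE, a linear-algebra algorithm that recovers any graph from $D^3$ environments in $D^{O(D)}\mathrm{poly}(d)$ operations. The results extend to nonparametric latent dynamics, and yield offline policy learning in unseen environments under coverage of parent sets alone.

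## 1 Introduction

Offline model-based reinforcement learning (RL) must plan in situations that its data cover poorly. Sparse causal structure is a natural remedy: if each next-state factor has few parents, spurious correlations among the other factors should not matter [1, 2]. In practice, however, the factors are unknown and are learned together with the graph.

BECAUSE, by Lin et al. [1], does this in a bilinear Markov decision process (MDP) [3]. It writes the kernel under an environment confounder $u$ as $\phi(s,a)^\top M(u)\mu(s')$, learns $\phi$ and $\mu$, and penalizes $\|M\|_0$. Its analysis takes the features as given. This leaves open the question on which the approach rests: **when is the sparsest bilinear representation the causal one?**

With one kernel, sparsity reveals only the rank. A linear change of features replaces $M$ by $PMQ$, which can be made diagonal. The theory of mechanism sparsity [4, 5] resolves such ambiguities by assuming that the observed mechanisms span *all* matrices supported on the graph. When each environment supplies one core, this takes as many environments as there are edges.

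We show that the required number of environments does not grow with the number of factors. Our results use no interventions, no independence among the factors, and no restriction on the functional form of the features. We make three contributions.

- **A sharp worst-case threshold.** If all degrees are at most $D$ and no neighborhoods are nested, $2D+1$ environments suffice, and this is optimal for each $D\ge2$. For arbitrary graphs, $D^2+D+1$ environments leave only the ambiguity that no number of environments can remove (Theorem 1).
- **Three environments for typical graphs.** For high-girth graphs of minimum degree at least four, and for sparse random graphs, the threshold is exactly three (Theorem 2). Three matrices then determine a space of possible dynamics whose dimension can be of order $d^2/\log d$.
- **An algorithm.** WEDGE finds the representation without searching over graphs, under a deterministic linear independence condition (Theorem 3).

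## 2 Problem Formulation

### 2.1 Preliminary: Bilinear MDPs with an Environment Confounder

Consider episodic MDPs with horizon $H$ and known rewards in $[0,1]$, and write $x=(s,a)$. The data come in $R$ labelled batches, called *environments*, each generated at a fixed, unobserved value of the confounder. The transition density of environment $r$, with respect to a fixed measure $\nu$, satisfies

$$g\big(T_r(s'\mid x)\big)=\phi(x)^\top M_r\,\mu(s')+f_r(x)+h_r(s'),\qquad M_r\in\mathbb R^{d\times d'}. \tag{1}$$

The link $g$ is known. The identity link gives bilinear MDPs [3], and the logarithm gives bilinear exponential families [6]. The unpenalized offsets $f_r,h_r$ absorb normalization, so that the cores can range over an open set. We assume that the functions $1,\phi_1,\dots,\phi_d$ are linearly independent, and likewise $1,\mu_1,\dots,\mu_{d'}$. Our identification results take the kernels $T_r$ as given.

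For $G\subseteq[d]\times[d']$, let $\mathcal L_G$ be the space of matrices supported on $G$. Write $\mathrm{pa}(j)=\{i:(i,j)\in G\}$ and $\mathrm{ch}(i)=\{j:(i,j)\in G\}$.

**Assumption 1 (Fixed graph, varying weights).** There is an unknown graph $G$ with $M_r\in\mathcal L_G$ for all $r$. All parent sets and child sets are nonempty and have size at most $D$, where $D\ge2$.

The invariance assumption in [1] fixes the core as well as the graph. We fix only the graph.

Let $\mathbf M=(M_1,\dots,M_R)$, and let $w_{ij}=((M_r)_{ij})_{r\le R}\in\mathbb R^R$ be the *weight vector* of position $(i,j)$. The support of a tuple is the set of positions with nonzero weight vector. A property holds for *generic* $\mathbf M$ if it holds outside a proper algebraic subset of $\mathcal L_G^R$. It then holds almost surely whenever the weights have a joint density.

### 2.2 The Unavoidable Ambiguity

**Definition 1 (Admissible pair).** A pair $(P,Q)$ of invertible matrices is *admissible* if, after reordering the rows of $P$ and the columns of $Q$,

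$$P_{ii'}\ne0\ \Rightarrow\ \mathrm{ch}(i')\subseteq\mathrm{ch}(i),\qquad Q_{j'j}\ne0\ \Rightarrow\ \mathrm{pa}(j')\subseteq\mathrm{pa}(j).$$

For such a pair, $P\mathcal L_GQ$ equals $\mathcal L_G$ up to relabelling. Sparsity therefore cannot exclude it, whatever the number of environments. Ambiguities of this kind were described in [5].

The *nesting number* $\kappa$ is the maximum, over all vertices of $G$, of the number of other vertices on the same side whose neighborhoods are contained in its own. Each of these shares a neighbor with the given vertex, so $\kappa\le D(D-1)$. If $\kappa=0$, admissible pairs are *monomial*: they only permute and rescale.

## 3 Proposed Method: WEDGE

Section 3.1 defines the target of learning, Section 3.2 computes it, and Section 3.3 plans with it. Section 3.4 states the main theorems.

### 3.1 Causal Representation as the Sparsest Joint Core

Call a representation (1) *minimal* if its features satisfy the linear independence assumption above and its cores have no common nonzero left or right null vector. The following is a standard linear identifiability step (compare [7]), proved in Appendix A.

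**Lemma 1.** Given one minimal representation $(\phi,\mathbf M,\mu)$, the minimal representations of the same kernels are exactly $(P^{-\top}\phi,\ P\mathbf MQ,\ Q^{-1}\mu)$ with $P,Q$ invertible, up to additive constants in the features.

**Definition 2 (Identification).** A tuple $\mathbf M\in\mathcal L_G^R$ is *identifying* if $|\mathrm{supp}(P\mathbf MQ)|\ge|G|$ for all invertible $P,Q$, with equality only for admissible pairs.

An identifying tuple has no common null vector, since using one as a basis vector would delete edges. The sparsest minimal representation therefore recovers $G$ up to relabelling. If $\kappa=0$, it also recovers every $\phi_i$ and $\mu_j$ up to order, scale and shift.

### 3.2 Learning the Causal Representation

For a tuple $\mathbf A$ and $v\in\mathbb R^{d'}$, write $\mathbf A[v]=[A_1v,\dots,A_Rv]\in\mathbb R^{d\times R}$. A true factor with $p$ parents corresponds to a vector $v$ for which $\mathbf A[v]$ has rank at most $p$, whatever basis is used for $\phi$. WEDGE (**W**eight-span **E**xtraction for **D**iscovering **G**raphs across **E**nvironments) linearizes this condition in the exterior power $\Lambda^p=\Lambda^p(\mathbb R^R)$.

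> **Algorithm 1: WEDGE**
>
> **Input:** the cores $\mathbf A$ of any minimal representation, with weight vectors $\mathbf A_{ij}\in\mathbb R^R$, and the degree bound $D$.
>
> Set $V=\{0\}$. For $p=1,\dots,D$:
>
> 1. Compute $K=\{\alpha\in\Lambda^p\otimes\mathbb R^{d'}:\sum_j\mathbf A_{ij}\wedge\alpha_j=0\text{ for all }i\}$ and its image $\bar K$ in $\Lambda^p\otimes(\mathbb R^{d'}/V)$. Let $E$ be the smallest subspace with $\bar K\subseteq\Lambda^p\otimes E$.
> 2. Draw a Gaussian element $Y$ of the linear space $\{Y\in\mathrm{End}(E):(I\otimes Y)\bar K\subseteq\bar K\}$. Split $E$ into the real generalized eigenspaces of $Y$, pairing conjugate eigenvalues.
> 3. For each piece $E'$, find the smallest $W\subseteq\mathbb R^R$ with $\bar K\cap(\Lambda^p\otimes E')\subseteq\Lambda^p(W)\otimes E'$. Lift a basis of $E'$ to vectors $v$ such that all rows of $\mathbf A[v]$ lie in $W$.
> 4. Enlarge $V$ by the span of all lifted vectors.
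>
> **Output:** $Q$, whose columns are the lifted vectors, and $P$, whose rows are found in the same way from the transposed cores.

The subspaces $E$ and $W$ are spans of tensor contractions, so every step is linear algebra.

### 3.3 Planning with the Causal Representation

For planning, suppose that $\nu$ is a known probability measure and all environments have the form

$$T(s'\mid x)=1+\big(M^\top\phi(x)+b\big)^\top\mu(s'),\qquad \textstyle\int\mu\,d\nu=0. \tag{2}$$

A new environment may have *any* core $M\in\mathcal L_G$. After centering $\mu$, admissible changes of features preserve both the form (2) and the graph. We may therefore work with the learned features.

Let $K_\mu=\int\mu\mu^\top d\nu\succ0$ and $\phi^j=(1,(\phi_i)_{i\in\mathrm{pa}(j)})$. Given transitions $(x_t,s_t')_{t\le n}$ from the new environment, regress the $j$th coordinate of $K_\mu^{-1}\mu(s'_t)$ on $\phi^j(x_t)$ by least squares. Substituting the fitted coefficients in (2) gives $\hat T$. Then run pessimistic value iteration [8] with penalty

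$$\Gamma(x)=H\beta\Big(\|K_\mu\|\sum_j\phi^j(x)^\top\Sigma_j^{-1}\phi^j(x)\Big)^{1/2},\qquad \Sigma_j=\frac1n\sum_t\phi^j(x_t)\phi^j(x_t)^\top. \tag{3}$$

The scale $\beta$ is specified in Corollary 2.

### 3.4 Theoretical Analysis

**Theorem 1 (All graphs).** Under Assumption 1:

1. If $R\ge2D+1+\kappa$, a generic $\mathbf M\in\mathcal L_G^R$ is identifying. In particular, $D^2+D+1$ environments suffice for every graph.
2. For every $D\ge2$ there are arbitrarily large $D$-regular graphs with $\kappa=0$ such that, for each $R\le2D$, a nonempty open set of tuples is not identifying.

The graphs in part 2 are made of small dense blocks. When paths seldom reconverge, the degree ceases to matter. For the next result let $d=d'$ and $(i,i)\in G$ for all $i$. Any graph that supports an invertible core can be labelled this way. An *arc* $i\to j$ is an edge $(i,j)\in G$ with $i\ne j$.

**Definition 3 (Spread graph).** Given a set $F$ of arcs, a path $i\to k\to j$ is *private* if $(i,j)\notin G$ and no other path $i\to k'\to j$ contains an arc of $F$. The graph is *spread* if, for some $F$, the following holds both as stated and with all arcs reversed:

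> For every $k$ and every set $I$ of at most three vertices with arcs into $k$, there are three vertices $j$ with $(k,j)\in F$ such that $i\to k\to j$ is private for all $i\in I$.

**Proposition 1.** The graph $G$ is spread in each of these cases.

1. As a bipartite graph, $G$ has minimum degree at least $4$ and girth at least $8$.
2. With probability $1-O(d^{-2})$, when each arc is present independently with probability $p$, where $200\log d/d\le p\le1/(4800\log d)$.

**Theorem 2 (Three environments).**

1. If $G$ is spread, a generic $\mathbf M\in\mathcal L_G^3$ is identifying, and the sparsest core is attained only by monomial pairs.
2. If $G$ is any graph under Assumption 1 other than a perfect matching, a generic $\mathbf M\in\mathcal L_G^2$ has non-monomial pairs $(P,Q)$ with $\mathrm{supp}(P\mathbf MQ)\subseteq G$.

**Theorem 3 (Efficient recovery).** Under Assumption 1, suppose that the weight vectors of every set of at most $D^3$ edges are linearly independent, which holds generically for $R\ge D^3$. Then $\mathbf M$ is identifying. On input $\mathbf A=P_0\mathbf MQ_0$ with unknown invertible $P_0,Q_0$, Algorithm 1 almost surely returns $(P,Q)$ such that $(PP_0,Q_0Q)$ is admissible. It uses $(R^D(d+d'))^{O(1)}$ exact arithmetic operations and at most $2D$ spectral decompositions.

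Thus the support of $P\mathbf AQ$ is $G$ up to relabelling. For $R=D^3$ the cost is $D^{O(D)}\mathrm{poly}(d+d')$, with an exponent of $d+d'$ that does not depend on $D$. The three theorems are proved in Appendices B, C and D.

## 4 Consequences

The proofs for this section are in Appendix E.

**Nonparametric dynamics.** Suppose that $x$ and $s'$ are the images of latent vectors $z\in\mathbb R^d$ and $z'\in\mathbb R^{d'}$ under unknown diffeomorphisms onto the observation spaces. Let the latent transition densities $p_r(z'\mid z)$ be smooth and positive, and put

$$M_r(z,z')=\big(\partial_{z_i}\partial_{z'_j}\log p_r(z'\mid z)\big)_{ij}.$$

The graph of the model consists of the entries that are not identically zero for some $r$. It is the usual parent graph when the coordinates of $z'$ are independent given $z$, but we do not assume this independence.

**Corollary 1.** Let $(G,R)$ be as in Theorem 1(1) with $\kappa=0$, or as in Theorem 2(1). Suppose that $\mathbf M(z,z')$ avoids the exceptional algebraic set of that theorem for a dense set of $(z,z')$. For real-analytic log-densities, one such point suffices. Then every model of this form that has the same kernels and at most $|G|$ edges has the same graph and latent variables, up to permutations and coordinatewise diffeomorphisms.

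The index $r$ may also be an action. For example, consider latent dynamics $z'\sim\mathcal N(M_r^\top z,I)$ on a spread graph. Three actions with generic weights identify the latent variables through an arbitrary smooth invertible observation map.

**Stability.** Approximately sparse fits are close to the truth.

**Proposition 2.** Let $(G,R)$ be as in Corollary 1, let $\mathbf M$ be generic, and let $B\ge1$. There is $C=C(\mathbf M,B)$ with the following property. If $\|P^{\pm1}\|,\|Q^{\pm1}\|\le B$ and $P\mathbf MQ$ is within $\eta$ of a tuple with at most $|G|$ edges, then $(P,Q)$ is within $C\eta$ of a monomial pair.

**Offline RL in an unseen environment.** Once the representation is known, a standard pessimism argument applies.

**Corollary 2.** In the setting of Section 3.3, suppose that $\|K_\mu^{-1}\mu(s')\|_\infty\le B$ for all $s'$, and that the $s'_t$ are independent draws from $T(\cdot\mid x_t)$ given $x_1,\dots,x_n$. Suppose that $\Sigma_j\succ0$ and $\mathbb E_{\pi^*}[\phi^j(x_h)\phi^j(x_h)^\top]\preceq C^*\Sigma_j$ for all $j$ and $h$, where $\pi^*$ is an optimal policy started at $s_1$. Set $\iota=\log(2d'(D+1)/\delta)$ and $\beta^2=2B^2(D+1)\iota/n$. With probability at least $1-\delta$,

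$$V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le 2H^2B(D+1)\sqrt{2\|K_\mu\|\,C^*d'\iota/n}.$$

Only parent sets need coverage. The full feature covariance may be singular, and the new core need not lie in the span of the training cores.

## 5 Related Works

**Causal world models.** Wang et al. [2] learn a dynamics graph on given state variables, and BECAUSE [1] learns one on bilinear features. Representation transfer in low-rank MDPs [9] learns a shared feature space. Our results select the causal basis within such a space.

**Causal representation learning.** The closest work is that of Lachapelle et al. [4, 5], who introduced identification by mechanism sparsity. The time-variability assumption of [4] asks for $|G|$ Jacobians spanning $\mathcal L_G$. Nonlinear mechanisms can supply these within one environment, whereas linear mechanisms supply one per environment. We replace spanning by a constant number of generic matrices.

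Other results use conditionally independent factors [7, 10], a number of environments that grows with the graph [11], or logarithmically many interventions [12]. Montagna and Locatello [13] obtain a constant number of environments in a complementary setting, with fixed mechanisms and changing noise sources.

**Tensor decomposition.** When $G$ is a perfect matching, our problem is classical simultaneous diagonalization [14]. Uniqueness results for sparse Tucker models include particular small cores [15] and sparse factor matrices [16]. Li et al. [17] show that the whole space $\mathcal L_G$, up to conjugacy or congruence, determines the graph. To our knowledge, recovery of a general shared sparsity pattern from a dimension-free number of matrices is new.

Several of our tools have antecedents. The passage from a linear condition to global uniqueness follows tangent-space arguments for tensors [18] and frameworks [19]. Step 1 of Algorithm 1 is a Koszul flattening [20], which was used for rank-one tensor decomposition in [21]. Step 2 adapts block diagonalization by a random element of a commutant [22].

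## 6 Conclusion

A confounder that reweights a fixed sparse graph makes the bilinear causal representation identifiable. Without nesting, the exact worst-case number of environments is $2D+1$, and for spread graphs it is three.

The results have several limitations. Environments must be labelled and edge weights must vary generically, so constrained families such as row-stochastic cores are not covered. The stability constant depends on the instance, and Algorithm 1 is analyzed with exact input. We do not know whether the term $\kappa$ in Theorem 1 is necessary, or whether efficient recovery is possible from three environments.

## Appendix A: Auxiliary Details

### A.1 Semialgebraic Sets

We use the following standard facts [23].

- Projections of semialgebraic sets are semialgebraic and do not increase dimension.
- The dimension of a semialgebraic family is at most the dimension of its base plus the largest dimension of a fiber.
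- A semialgebraic set with empty interior lies in a proper algebraic subset.
- A semialgebraic family of nonempty sets over a nonempty open base has a selection that is $C^1$ on some nonempty open subset.

We also use that the $m\times R$ matrices of rank at most $\rho\le\min(m,R)$ have codimension $(m-\rho)(R-\rho)$.

### A.2 Proof of Lemma 1

Fix $x_0$ and $s_0'$, and put $\tilde\phi=\phi-\phi(x_0)$ and $\tilde\mu=\mu-\mu(s'_0)$. Differencing (1) in both arguments removes the offsets. Hence the kernels determine $C_r(x,s')=\tilde\phi(x)^\top M_r\tilde\mu(s')$.

In a minimal representation, the values of $\tilde\mu$ span $\mathbb R^{d'}$ and the ranges of the $M_r$ span $\mathbb R^d$. So the $\tilde\phi_i$ form a basis of the span of all functions $C_r(\cdot,s')$. Likewise, the $\tilde\mu_j$ form a basis of the span of all $C_r(x,\cdot)$. Two minimal representations thus differ by changes of basis, and these determine the cores. The converse is immediate. ∎

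## Appendix B: Proof of Theorem 1

### B.1 Preliminary

For $J\subseteq[d']$, put $\mathrm{pa}(J)=\bigcup_{j\in J}\mathrm{pa}(j)$. Say that $\mathbf M$ has the *rank property* if, for every $v\ne0$ with support $J$ and every $j\in J$,

$$\mathrm{rank}\,\mathbf M[v]\ge|\mathrm{pa}(j)|,\quad\text{with strict inequality unless }\mathrm{pa}(J)=\mathrm{pa}(j). \tag{4}$$

**Lemma 2.** If $\mathbf M$ and its transpose have the rank property, then $\mathbf M$ is identifying.

*Proof.* Let $P,Q$ be invertible. Some term of $\det Q$ is nonzero, so we can order the columns $q_j$ of $Q$ to have $Q_{jj}\ne0$. The number of support positions in column $j$ of $P\mathbf MQ$ is the number of nonzero rows of $P\mathbf M[q_j]$. This is at least $\mathrm{rank}\,\mathbf M[q_j]\ge|\mathrm{pa}(j)|$. Summing over $j$ gives $|\mathrm{supp}(P\mathbf MQ)|\ge|G|$.

By (4), equality forces $\mathrm{pa}(\mathrm{supp}\,q_j)=\mathrm{pa}(j)$ for every $j$. This is the condition on $Q$ in Definition 1. Transposing gives the condition on $P$. ∎

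### B.2 Proof of the Upper Bound

By Lemma 2 and symmetry, it suffices to prove (4) for generic $\mathbf M$. Fix $J$ and $j\in J$, and put $\Delta=|\mathrm{pa}(j)|$ and $m=|\mathrm{pa}(J)|$. Let $\rho=\Delta-1$ if $m=\Delta$, and $\rho=\Delta$ otherwise. A violation of (4) means $\mathrm{rank}\,\mathbf M[v]\le\rho$.

**Step 1: counting parameters.** Normalize $v_j=1$, which leaves $|J|-1$ parameters. Every other member of $J$ either has its parent set inside $\mathrm{pa}(j)$ or is a child of one of the $m-\Delta$ remaining parents. Hence

$$|J|-1\le\kappa+(m-\Delta)D.$$

**Step 2: counting constraints.** Fix $v$ with support $J$. Row $i$ of $\mathbf M[v]$ is $\sum_k v_kw_{ik}$. For $i\in\mathrm{pa}(J)$ this sum contains an edge weight with nonzero coefficient, and different rows use different edges. So the linear map from $\mathbf M$ to these rows is onto $\mathbb R^{m\times R}$. The violating tuples therefore have codimension $(m-\rho)(R-\rho)$.

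**Step 3: comparing the counts.** If $m=\Delta$, the codimension is $R-\Delta+1>\kappa$. If $m>\Delta$, it is

$$(m-\Delta)(R-\Delta)\ge(m-\Delta)(D+1+\kappa)>\kappa+(m-\Delta)D.$$

In both cases it exceeds $|J|-1$. The set of violating pairs $(v,\mathbf M)$ thus has dimension less than $R|G|$, and so does its projection to $\mathcal L_G^R$. There are finitely many choices of $(J,j)$, which proves part 1. ∎

### B.3 Proof of the Lower Bound

Let $d=d'=D+1$ and $G=\{(i,j):i\ne j\}$. This bipartite graph is $D$-regular and connected, and has $\kappa=0$. By connectedness, the map $N\mapsto(N\mathbf 1,N^\top\mathbf 1)$ sends $\mathcal L_G$ onto the pairs of vectors with equal coordinate sums. The pairs with both sums zero form a space of dimension $2D$. Choose $M_1,\dots,M_{2D}\in\mathcal L_G$ whose images are a basis of that space.

The map $(u,v)\mapsto(u^\top M_rv)_{r\le2D}$ vanishes at $(\mathbf 1,\mathbf 1)$, and its derivative there is surjective. By the implicit function theorem, every nearby tuple has a zero $(u,v)$ near $(\mathbf 1,\mathbf 1)$.

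Replace the first row of the identity matrix by $u^\top$ to get $P$, and the first column of the identity matrix by $v$ to get $Q$. This pair is invertible and not monomial. Every $PM_rQ$ has zero diagonal, so the tuple is not identifying.

Discarding environments handles $R<2D$. Disjoint copies of $G$ give arbitrarily large examples. ∎

## Appendix C: Proof of Theorem 2

**Proof pipeline.** Lemma 3 reduces global uniqueness to the injectivity of one linear system. We verify injectivity in a limit where the diagonal weights dominate. In that limit, private paths isolate small subsystems, which Lemma 4 solves.

### C.1 Preliminary

Write $\mathcal L=\mathcal L_G$. Let $\mathfrak g$ be the space of pairs $\xi=(X,Y)$ of $d\times d$ matrices, acting by $\xi M=XM+MY$. Consider the following condition on $\mathbf M$, in which $\delta_{\ell r}$ is the Kronecker delta.

> **(⋆)** If $\xi_1,\dots,\xi_R\in\mathfrak g$ and a matrix $Z$ satisfy $\xi_\ell M_r-\delta_{\ell r}Z\in\mathcal L$ for all $\ell,r$, then every $\xi_\ell$ is a pair of diagonal matrices and $Z\in\mathcal L$.

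This is the injectivity of a linear system whose unknowns are the off-diagonal entries of the $\xi_\ell$ and the entries of $Z$ outside $G$. Its coefficients are polynomial in $\mathbf M$. So if (⋆) holds for one tuple, it holds generically.

**Lemma 3.** Suppose that (⋆) holds for some tuple. Then, for generic $\mathbf M$, every invertible pair with $|\mathrm{supp}(P\mathbf MQ)|\le|G|$ is monomial.

*Proof.* Suppose not. There are finitely many graphs, so there is a $G'$ with $|G'|\le|G|$ such that an open set of tuples admits non-monomial pairs with $P\mathbf MQ\in\mathcal L_{G'}^R$. On a smaller open set, choose such a pair as a $C^1$ function of $\mathbf M$. Fix a point of that set at which (⋆) holds, and put $\mathcal W=P^{-1}\mathcal L_{G'}Q^{-1}$.

Differentiate the relation $PM_rQ\in\mathcal L_{G'}$ in any direction $\mathbf N\in\mathcal L^R$. This gives $N_r+P^{-1}\dot PM_r+M_r\dot QQ^{-1}\in\mathcal W$ for every $r$. Therefore

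$$\mathcal L^R+\mathfrak g\mathbf M\subseteq\mathcal W^R+\mathfrak g\mathbf M. \tag{5}$$

For any matrix space $\mathcal U$, rank–nullity gives

$$\dim(\mathcal U^R+\mathfrak g\mathbf M)=R\dim\mathcal U+\dim\mathfrak g-\dim\{\xi:\xi\mathbf M\in\mathcal U^R\}.$$

For $\mathcal U=\mathcal L$, the last dimension is exactly $2d$, by (⋆) with $Z=0$. For $\mathcal U=\mathcal W$, it is at least $2d$. Indeed, $\mathbf M\in\mathcal W^R$, and $\mathcal W$ is preserved by all pairs

$$(P^{-1}\Delta_1P,\ Q\Delta_2Q^{-1}),\qquad \Delta_1,\Delta_2\text{ diagonal}. \tag{6}$$

Since $\dim\mathcal W\le\dim\mathcal L$, the inclusion (5) is an equality.

Now take $Z\in\mathcal W$. For each $\ell$, the tuple $(\delta_{\ell r}Z)_r$ lies in $\mathcal W^R$, and hence in $\mathcal L^R+\mathfrak g\mathbf M$. By (⋆), $Z\in\mathcal L$. Thus $\mathcal W\subseteq\mathcal L$.

The pairs (6) therefore send $\mathbf M$ into $\mathcal L^R$, so they are diagonal by (⋆). Taking $\Delta_1,\Delta_2$ with distinct diagonal entries shows that $P$ and $Q$ are monomial, a contradiction. ∎

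**Lemma 4.** For generic $u_i,c_i,v_j,b_j\in\mathbb R^3$, with $i,j\in[3]$, put $\alpha_{ij}=\langle b_j,u_i\times v_j\rangle$ and $\beta_{ij}=\langle c_i,u_i\times v_j\rangle$. If $x_i,y_j\in\mathbb R^3$ satisfy

$$\alpha_{ij}x_i+\beta_{ij}y_j\ \perp\ u_i,v_j\qquad\text{for all }i,j,$$

then all $x_i$ and $y_j$ vanish.

*Proof.* The system is $18\times18$ with polynomial coefficients, so one nonsingular instance suffices. Let $\mathrm{circ}(a,b,c)$ be the matrix with rows $(a,b,c)$, $(c,a,b)$ and $(b,c,a)$. Take the $u_i$ to be the standard basis and the $v_j$ to be the columns of $\Theta=\mathrm{circ}(-1,2,2)$. Then $\Theta\Theta^\top=9I$.

Since $\alpha_{ij}=\langle u_i,v_j\times b_j\rangle$, we can realize any $\alpha$ with $\sum_i\Theta_{ij}\alpha_{ij}=0$ for each $j$. Since $\beta_{ij}=\langle c_i\times u_i,v_j\rangle$, we can realize any $\beta$ with $\sum_j\Theta_{ij}\beta_{ij}=0$ for each $i$. Choose $\alpha=\mathrm{circ}(4,1,1)$ and $\beta=\mathrm{circ}(8,1,3)$. The ratios $\sigma_{ij}=\beta_{ij}/\alpha_{ij}$ then form $\mathrm{circ}(2,1,3)$.

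Put $t_i=\langle x_i,u_i\rangle$. The equations give

$$\langle y_j,u_i\rangle=-\frac{t_i}{\sigma_{ij}},\qquad \langle x_i,v_j\rangle=-\sigma_{ij}\langle y_j,v_j\rangle=\sigma_{ij}\sum_l\frac{\Theta_{lj}t_l}{\sigma_{lj}}. \tag{7}$$

Using $9u_i=\sum_j\Theta_{ij}v_j$, we obtain $9t=St$, where

$$S_{il}=\sum_j\Theta_{ij}\Theta_{lj}\frac{\sigma_{ij}}{\sigma_{lj}},\qquad S=\mathrm{circ}\big(9,\tfrac{29}3,-\tfrac{17}3\big).$$

Since $\det(S-9I)=(29^3-17^3)/27\ne0$, we have $t=0$. Then (7) gives $x_i=y_j=0$. ∎

### C.2 Three Environments Suffice

Generic tuples have support exactly $G$. By Lemma 3, it therefore suffices to find one tuple satisfying (⋆) with $R=3$.

**Step 1: choosing the weights.** Take $F$ from Definition 3. Choose generic vectors $a_i\in\mathbb R^3$ for $i\in[d]$ and $b_{ij}\in\mathbb R^3$ for $(i,j)\in F$. Put $b_{ij}=0$ outside $F$. Set $w_{ii}=a_i$, and $w_{ij}=\varepsilon b_{ij}$ for $i\ne j$.

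Let $X_{ik},Y_{kj}\in\mathbb R^3$ collect the corresponding entries of $\xi_1,\xi_2,\xi_3$. The system in (⋆) says that, for every $(i,j)\notin G$,

$$X_{ij}a_j^\top+Y_{ij}a_i^\top+\varepsilon\sum_{k\ne i,j}\big(X_{ik}b_{kj}^\top+Y_{kj}b_{ik}^\top\big)=Z_{ij}I_3. \tag{8}$$

Suppose that (⋆) fails for every $\varepsilon>0$. Choose solutions of norm one and pass to a convergent subsequence as $\varepsilon\to0$. We show that the limit is zero, which is a contradiction.

**Step 2: eliminating the non-edges.** In the limit, the left side of (8) has rank at most two, so $Z_{ij}=0$. The vectors $a_i$ and $a_j$ are independent, so also $X_{ij}=Y_{ij}=0$ for $(i,j)\notin G$.

**Step 3: extracting the next order.** Put $n_{ij}=a_i\times a_j$. Before taking the limit, multiply (8) on the right by $n_{ij}$ and on the left by $a_i^\top$ or $a_j^\top$. All terms without a factor $\varepsilon$ vanish exactly. After dividing by $\varepsilon$, we find that the limit satisfies

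$$\sum_{k:\,i\to k\to j}\Big(\langle b_{kj},n_{ij}\rangle X_{ik}+\langle b_{ik},n_{ij}\rangle Y_{kj}\Big)\ \perp\ a_i,a_j. \tag{9}$$

The restriction to paths uses Step 2. If $i\to k\to j$ is private, only the term indexed by that $k$ remains.

**Step 4: eliminating the arcs.** Taking $I=\emptyset$ in Definition 3 shows that every vertex has at least three incoming and three outgoing arcs in $F$. Fix an arc $i\to k$.

- If $(i,k)\notin F$, apply the definition with $I=\{i\}$. For the three resulting vertices $j$, we have $b_{ik}=0$ and $\langle b_{kj},n_{ij}\rangle\ne0$. By (9), $X_{ik}$ is orthogonal to three independent vectors $a_j$, so it vanishes.
- If $(i,k)\in F$, let $I$ consist of $i$ and two other vertices with $F$-arcs into $k$. The definition gives nine private paths. Their three starting vertices and three ending vertices are distinct, because $G$ contains the diagonal. Their equations (9) are those of Lemma 4, so $X_{ik}=0$.

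The reversed condition gives $Y_{kj}=0$ on every arc in the same way. The limit is therefore zero, and part 1 follows. ∎

### C.3 Two Environments Do Not Suffice

Consider the map $\Psi(P,Q,\mathbf N)=P^{-1}\mathbf NQ^{-1}$ on $\mathrm{GL}_d\times\mathrm{GL}_{d'}\times\mathcal L_G^2$. By equivariance, the rank of its derivative depends only on $\mathbf N$, and it is maximal for generic $\mathbf N$. For generic $\mathbf M$, the constant rank theorem shows that $\Psi^{-1}(\mathbf M)$ is a manifold near $(I,I,\mathbf M)$. Its dimension is at least

$$d^2+d'^2+2|G|-2dd'\ge2|G|>d+d'.$$

The last inequality holds because $G$ has no isolated vertex and is not a perfect matching. A point of this fiber is determined by $(P,Q)$, and monomial pairs form a set of dimension $d+d'$. So the fiber contains non-monomial pairs. ∎

### C.4 Proof of Proposition 1

**High girth.** Let $F$ contain all arcs, and consider a path $i\to k\to j$. If $(i,j)\in G$, then rows $i,k$ and columns $k,j$ form a 4-cycle. A second path through $k'$ gives a 6-cycle on rows $i,k,k'$ and columns $k,j,k'$. Hence every path is private. Every vertex has at least three incoming and three outgoing arcs, so $G$ is spread.

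**Random graphs.** Put $q=200\log d/d$, and form $F$ by keeping each arc independently with probability $q/p$. Fix $k$ and a set $I\not\ni k$ with $|I|\le3$. Reveal the arcs leaving $I$, and let $N_G$ and $N_F$ be their sets of heads in $G$ and $F$. By Chernoff's bound, $|N_G|\le6pd$ and $|N_F|\le6qd$, except with probability $2e^{-qd}$.

For large $d$, at least $d/2$ vertices $j$ then lie outside $I\cup N_G\cup\{k\}$. Call such a vertex *good* if:

- $(k,j)\in F$;
- it receives no $F$-arc from $N_G\setminus\{k\}$;
- it receives no arc from $N_F\setminus\{k\}$.

If $j$ is good, every path $i\to k\to j$ with $i\in I$ is private. Given the revealed arcs, these events are independent over $j$. Each has probability at least $q(1-12pqd)\ge q/2$. By Chernoff's bound, fewer than three vertices are good with probability at most $e^{-qd/32}\le d^{-6}$. A union bound over the $O(d^4)$ choices of $(k,I)$ and both directions completes the proof. ∎

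## Appendix D: Proof of Theorem 3

Let $U_i=\mathrm{span}\{w_{ij}:j\in\mathrm{ch}(i)\}$. By hypothesis, these spanning vectors are independent, and any collection of at most $D^2$ spaces $U_i$ forms a direct sum.

For $v$ with support $J$, row $i$ of $\mathbf M[v]$ lies in $U_i$, and is nonzero exactly when $i\in\mathrm{pa}(J)$. Hence $\mathrm{rank}\,\mathbf M[v]\ge\min(|\mathrm{pa}(J)|,D^2)$. Since $D^2>D$, this gives (4). The transposed argument and Lemma 2 show that $\mathbf M$ is identifying.

The subspaces in Algorithm 1 are unaffected by $P_0$ and are transported by $Q_0$. We will use only that $Y$ has a density. We may therefore assume $\mathbf A=\mathbf M$.

We show by induction that round $p$ starts with $V=\mathrm{span}\{e_j:|\mathrm{pa}(j)|<p\}$. For each parent set $N=\{i_1,\dots,i_p\}$ of size $p$, define

$$\Lambda_N=U_{i_1}\wedge\dots\wedge U_{i_p},\qquad E_N=\mathrm{span}\{e_j+V:\mathrm{pa}(j)=N\}.$$

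**Step 1: locating the kernel.** Let $\alpha\in K$ and $(i,j)\in G$. Wedge the $i$th equation with all $w_{ij'}$ for $j'\in\mathrm{ch}(i)\setminus\{j\}$. This gives $(\bigwedge_{j'\in\mathrm{ch}(i)}w_{ij'})\wedge\alpha_j=0$. Equivalently,

$$\alpha_j\text{ lies in the exterior ideal generated by }U_i,\quad\text{for every }i\in\mathrm{pa}(j). \tag{10}$$

Choose a basis of $\mathbb R^R$ adapted to these $U_i$. Every monomial of $\alpha_j$ then has a factor from each of them. Hence $\alpha_j=0$ if $|\mathrm{pa}(j)|>p$, and $\alpha_j\in\Lambda_N$ if $\mathrm{pa}(j)=N$. Thus

$$\bar K\subseteq\textstyle\bigoplus_N\Lambda_N\otimes E_N. \tag{11}$$

Conversely, let $v\ne0$ be supported on $\{j:\mathrm{pa}(j)=N\}$. Let $\omega(v)\in\Lambda_N$ be the wedge of the $p$ nonzero rows of $\mathbf M[v]$. These rows are independent, and each has zero wedge with $\omega(v)$. So

$$\omega(v)\ne0,\qquad\omega(v)\otimes v\in K. \tag{12}$$

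It follows that $E=\bigoplus_NE_N$.

**Step 2: splitting the kernel.** We show that the projection $\Pi_N$ onto $E_N$ preserves $\bar K$.

For each $j$ such that $\mathrm{pa}(j)$ meets $N$ but is not contained in it, choose $i(j)\in\mathrm{pa}(j)\setminus N$. Every member of $N$ has a child with parent set exactly $N$, so there are at most $p(D-1)$ such $j$. Together with $N$, this involves at most $pD\le D^2$ spaces $U_i$. Hence there is a linear map $\tau$ on $\mathbb R^R$ that is the identity on $U_i$ for $i\in N$ and zero on each $U_{i(j)}$. Extend $\tau$ multiplicatively to the exterior algebra.

Given $\alpha\in K$, put $\alpha'_j=\tau\alpha_j$ if $\mathrm{pa}(j)\subseteq N$, and $\alpha'_j=0$ otherwise. We check the equations defining $K$.

- For $i\in N$, apply $\tau$ to the $i$th equation for $\alpha$. It fixes each $w_{ij}$, and by (10) it kills the terms with $\mathrm{pa}(j)\not\subseteq N$. The result is the $i$th equation for $\alpha'$.
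- For $i\notin N$, every child $j$ of $i$ has $\alpha'_j=0$.

So $\alpha'\in K$. Since $\tau$ fixes $\Lambda_N$, the image of $\alpha'$ in $\bar K$ is $I\otimes\Pi_N$ applied to the image of $\alpha$.

**Step 3: separating the parent sets.** For $N\ne N'$ we have $\Lambda_N\cap\Lambda_{N'}=0$, because $|N\cup N'|\le2D\le D^2$. Let $I\otimes Y$ preserve $\bar K$, and apply it to the images of the elements (12). By (11), $YE_N\subseteq E_N$.

By Step 2, the space of such $Y$ contains every $\sum_Nt_N\Pi_N$. So for $N\ne N'$, the resultant of the characteristic polynomials of $Y|_{E_N}$ and $Y|_{E_{N'}}$ is a nonzero polynomial in $Y$. Almost surely these restrictions have disjoint spectra. Each piece $E'$ then lies in a single $E_N$.

**Step 4: lifting.** Let $E'\subseteq E_N$. By (11), $W\subseteq\bigoplus_{i\in N}U_i$. Each nonzero element of $E'$ has a lift $v$ supported on $\{j:\mathrm{pa}(j)=N\}$. By (12), $\omega(v)\in\Lambda^p(W)$, so the rows of $\mathbf M[v]$ lie in $W$. The required lifts therefore exist.

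Conversely, suppose that all rows of $\mathbf M[v]$ lie in $W$. For $i\notin N$, row $i$ lies in $U_i\cap W=0$, so $v_j=0$ for all $j\in\mathrm{ch}(i)$. Thus every permitted lift is supported on $\{j:\mathrm{pa}(j)\subseteq N\}$.

**Step 5: summing up.** For each $N$, the algorithm lifts a basis of $E_N$ to vectors with this support. This proves the induction step, and shows that $Q$ is invertible and satisfies Definition 1. The same argument applies to $P$.

There are polynomially many linear systems, each of size polynomial in $R^D(d+d')$. Each of the $2D$ rounds uses at most one spectral decomposition. ∎

## Appendix E: Proofs for Section 4

### E.1 Proof of Corollary 1

The latent variables of a second model are $u(z)$ and $v(z')$ for diffeomorphisms $u,v$. Equality of the kernels gives

$$\log p_r(z'\mid z)=\log\hat p_r\big(v(z')\mid u(z)\big)+\log|\det J_v(z')|,$$

where $J$ denotes a Jacobian. Mixed differentiation gives $M_r=J_u^\top\hat M_rJ_v$, with $\hat M_r$ evaluated at $(u(z),v(z'))$.

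The tuple $\hat{\mathbf M}$ has at most $|G|$ edges. So $J_u$ and $J_v$ are monomial on a dense set, and by continuity everywhere. Their permutations are constant by connectedness. Hence $u$ and $v$ act coordinatewise up to permutations, and the graphs agree.

In the analytic case, take a polynomial that vanishes on the exceptional set and is nonzero at the given tuple. Its composition with $\mathbf M(z,z')$ is a nonzero analytic function, so it is nonzero on a dense set. ∎

### E.2 Proof of Proposition 2

For generic $\mathbf M$, the relation $X\mathbf M+\mathbf MY\in\mathcal L_G^R$ forces $X$ and $Y$ to be diagonal. For spread graphs this follows from (⋆). In the setting of Theorem 1, the entry at $(i,j)\notin G$ is a combination of at most $2D$ distinct weight vectors, which are generically independent. So $X_{ii'}=0$ whenever $i'$ has a child outside $\mathrm{ch}(i)$. Since $\kappa=0$, this covers all $i'\ne i$. The argument for $Y$ is symmetric.

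Suppose the proposition fails. Then there are $(P_k,Q_k,\eta_k)$ satisfying its hypotheses whose distances from the monomial pairs exceed $k\eta_k$. These distances are bounded, so $\eta_k\to0$.

Pass to a subsequence along which the approximating support is fixed and $(P_k,Q_k)$ converges. By identification, the limit is monomial and the support is a relabelling of $G$. Multiply by monomial matrices that are bounded and have bounded inverses. We may then assume that the support is $G$ and that $(P_k,Q_k)=(I,I)+\xi_k$, where $\xi_k\to0$ has zero diagonals. For some $c>0$,

$$c\|\xi_k\|\le\mathrm{dist}(\xi_k\mathbf M,\mathcal L_G^R)\le O(\eta_k)+O(\|\xi_k\|^2).$$

Hence $\|\xi_k\|=O(\eta_k)$, a contradiction. ∎

### E.3 Proof of Corollary 2

By (2), $\mathbb E[K_\mu^{-1}\mu(s')\mid x]=M^\top\phi(x)+b$. So the $j$th regression is well specified, with some coefficient vector $\theta_j$.

Each coordinate of $\Sigma_j^{1/2}(\hat\theta_j-\theta_j)$ is a weighted sum of independent centered variables, each with range of length at most $2B$. The squared weights sum to $1/n$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, $\|\Sigma_j^{1/2}(\hat\theta_j-\theta_j)\|\le\beta$ for all $j$. By Cauchy–Schwarz and (3),

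$$\int|\hat T(s'\mid x)-T(s'\mid x)|\,d\nu(s')\le\Gamma(x)/H\qquad\text{for all }x.$$

Thus $\Gamma$ bounds the error of the estimated Bellman backup of every function with values in $[0,H]$.

Theorem 4.2 of [8] states that, under this condition, value iteration that subtracts $\Gamma$ and clips to $[0,H-h+1]$ at step $h$ has suboptimality at most $2\sum_h\mathbb E_{\pi^*}\Gamma(x_h)$. Jensen's inequality and the coverage assumption give

$$\mathbb E_{\pi^*}\Gamma(x_h)\le H\beta\sqrt{\|K_\mu\|\,C^*d'(D+1)}.$$

Substituting $\beta$ proves the claim. ∎
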